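\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Wt}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\mathrm{t}}
\newcommand{\ob}{\mathrm{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rel}{\mathrel{\rho}}
\DeclareMathOperator{\supp}{supp}

\title{Exact Transfer of Behavioral Structures\\ for State Abstraction in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
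\maketitle

\begin{abstract}
State abstraction is useful when facts established about one system remain valid in another.
Invariants, value bounds, and bisimulation relations and metrics are known to transfer along encoders that commute with the dynamics, but this condition is only sufficient.
In this paper, we replace it with a necessary and sufficient one.
For every encoder, system type, and continuous logical or quantitative lifting, we prove that the worst-case failure of transfer equals the error with which concrete options imitate abstract steps.
For the standard discounted liftings, we then classify the encoders that transfer structures of every arity: their abstract actions are open-loop macro-actions, deterministic for independent couplings and randomized for optimal couplings.
Finally, we show that transfer is decidable in polynomial time for value functions and is coNP-complete for the lifting behind bisimulation metrics.
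\end{abstract}

\section{Introduction}

\emph{Reinforcement learning} (RL) in a large environment usually relies on \emph{state abstraction}: an encoder maps the environment to a smaller system, where learning and planning are cheaper.
The basic theoretical question is which conclusions survive the passage between the two systems.

The classical answers ask the encoder to preserve one-step dynamics, as in \emph{bisimulation} \citep{givan,ferns} and \emph{model-irrelevance abstraction} \citep{li}.
\citet{zlb} recently unified these answers using coalgebras and liftings \citep{rutten,hermida}.
They treat \emph{behavioral structures} as post-fixed points of a one-step operator and prove two main theorems.
\emph{Safe construction} says that pushforward along a homomorphism preserves behavioral structures, and \emph{safe verification} says that pullback along a surjective homomorphism reflects them.
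They leave open the treatment of inexact commutation, of weaker structure-preserving maps, and of the connection to temporal abstraction.

For value functions, two relaxations are well developed.
One bounds the loss by the one-step model error \citep{lobel,zzhang}.
The other matches an abstract step with an \emph{option}, which may run for many concrete steps \citep{sutton,abel,cipollone,huang}.
Both supply sufficient conditions for value guarantees.
They do not identify the encoders that transfer all behavioral structures of a given lifting.

In this work, we identify those encoders. We make three contributions:
\begin{itemize}
\item \textbf{An exact transfer theorem.}
We compute the worst-case violation of safe construction for an arbitrary encoder as the value of an option-matching problem (Theorem~\ref{thm:exact}).
This gives necessary and sufficient conditions for safe construction, safe verification, and preservation under pullback.
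The state spaces may be infinite, and neither discounting nor surjectivity is assumed.
\item \textbf{A classification across arities.}
For the standard discounted liftings, requiring safe construction at every arity forces the options to be open-loop (Theorem~\ref{thm:arity}).
This yields a converse to the theorem of \citet{zlb}, for which no bounded range of arities suffices.
\item \textbf{A complexity separation.}
At a fixed arity, safe construction is decidable in polynomial time for independent couplings.
For optimal couplings, it is coNP-complete already at arity two (Theorem~\ref{thm:complexity}).
\end{itemize}

Section~\ref{sec:systems} fixes the systems, Section~\ref{sec:semantics} develops the transfer theorem, and Section~\ref{sec:rl} applies it to the standard semantics of RL.
The appendix contains the proofs and a comparison with the closest earlier results, including the theorem of \citet{rost} that motivates our approach.

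\section{Behavioral Systems}
\label{sec:systems}

We first recall the coalgebraic description of systems and then introduce notation for several consecutive steps.

\subsection{Systems and homomorphisms}

Let $\Prob X$ be the set of finitely supported distributions on a set $X$.
We write $\delta_x$ for a point mass and $f_\#\mu$ for the image of a measure $\mu$ under a map $f$.

\begin{definition}[System and homomorphism]
For a functor $F$ on sets, a \emph{system} is a map $t_S:S\to FS$.
Given a second system $t_Z:Z\to FZ$, an \emph{encoder} is any map $\phi:S\to Z$.
It is a \emph{homomorphism} if $t_Z\circ\phi=F\phi\circ t_S$.
\end{definition}

\begin{example}[Stochastic Moore machine]
For $FS=(\Prob S)^A\times O$, a system consists of transitions $\tr_S(s,a)\in\Prob S$ and observations $\ob_S(s)\in O$.
An encoder is a homomorphism when it \emph{preserves observations}, i.e., $\ob_Z\circ\phi=\ob_S$, and satisfies $\tr_Z(\phi(s),a)=\phi_\#\tr_S(s,a)$.
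Hidden Markov models are the case $|A|=1$.
\end{example}

\subsection{Macro-actions}

A \emph{macro-action} is a word $w\in A^*$, executed without looking at the intermediate states.
Its abstract outcome from $s$ is the distribution $P_w(s)\in\Prob Z$ defined by
\[
P_{\mathrm{empty}}(s)=\delta_{\phi(s)},
\qquad
P_{aw}(s)=\sum_{s'}\tr_S(s'\mid s,a)\,P_w(s').
\]
A homomorphism thus matches each abstract action $a$ with the one-letter word $a$.

\section{Behavioral Semantics}
\label{sec:semantics}

We now state the transfer problem, describe closure operators as games, and solve the problem in terms of options in these games.

\subsection{Bundles and closure operators}

Let $(V,\le)$ be a complete lattice.
Our order $\le$ is the reverse of the order $\preceq$ of \citet{zlb}, so that it agrees with the usual order on numbers.
Quantitative semantics use $V=[0,L]$ with $0<L\le\infty$.
Logical semantics use $V=\{0,1\}$, where $0$ means true.

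An $n$-ary \emph{bundle} is a map $h:S^n\to V$, and its \emph{pullback} along a map $f$ is $f^*h=h\circ f^n$.
A \emph{lifting} is a family of monotone maps $\lambda_S:V^{S^n}\to V^{(FS)^n}$ with $(Ff)^*\lambda_Z\le\lambda_Sf^*$ for every $f:S\to Z$.
A system then has the monotone \emph{closure operator} $T_S=t_S^*\lambda_S$, which need not be idempotent.

\begin{definition}[Behavioral structure and envelope]
For a monotone operator $T$ on $V^X$, a \emph{behavioral structure}, or \emph{$T$-structure}, is an $h\in V^X$ with $Th\le h$.
The \emph{envelope} $\widehat Tg$ is the least $T$-structure above $g$.
\end{definition}

The envelope exists because any infimum of $T$-structures is a $T$-structure.

\begin{example}[Standard liftings]
\label{ex:standard}
Fix a bounded $c:O^n\to[0,\infty)$, a discount $\gamma\in(0,1]$, and a combinator $\oplus\in\{+,\max\}$.
For a stochastic Moore machine with $A\neq\emptyset$ and for $x\in S^n$, abbreviate $c_x=c(\ob_S(x_1),\dots,\ob_S(x_n))$ and let
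\begin{equation}
\label{eq:standard}
T_Sh(x)=c_x\oplus\gamma\sup_{a\in A}\ \min_{\pi\in\Gamma_S(x,a)}\mathbb{E}_\pi h .
\end{equation}
For the \emph{independent lifting}, $\Gamma_S(x,a)$ contains only the product of the distributions $\tr_S(x_i,a)$.
For the \emph{coupling lifting}, it contains all their couplings.
We may take $V=[0,L]$ for any $L$ with $(\sup c)\oplus\gamma L\le L$.
\end{example}

With $\oplus=+$, arity one gives the Bellman operator.
At arity two, the coupling lifting gives the bisimulation metric \citep{ferns}, and the independent lifting with one action gives the MICo distance \citep{mico}.

\subsection{Pullback and pushforward along a relation}

Working with relations lets us treat all directions of transfer at once.
For $\rho\subseteq X\times Y$, define
\[
\rho_*h(y)=\inf_{x\rel y}h(x),
\qquad
\rho^*k(x)=\sup_{x\rel y}k(y),
\]
with infima and suprema taken in $V$. Then
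\begin{equation}
\label{eq:adjunction}
k\le\rho_*h\iff\rho^*k\le h .
\end{equation}
When $\rho$ is the graph of $\phi^n:S^n\to Z^n$, these operations are the \emph{pushforward} $\phi_*$ and the pullback $\phi^*$.
We write $\phi$ for $\phi^n$ from now on.

\begin{definition}[Safety and defect]
Let $T$ and $T'$ be monotone operators on $V^X$ and $V^Y$.
The triple $(T,T',\rho)$ is \emph{safe} if $\rho_*$ maps every $T$-structure to a $T'$-structure.
For $V=[0,L]$, its \emph{defect} at $y\in Y$ is
\[
\Delta(y)=\inf\{\varepsilon\in[0,\infty): T'(\rho_*h)(y)\le\rho_*h(y)+\varepsilon\text{ for every $T$-structure }h\},
\]
where $\inf\emptyset=\infty$. The triple is safe exactly when $\Delta\equiv0$.
\end{definition}

Three properties of an encoder are instances of safety:
\begin{center}
\begin{tabular}{lll}
\toprule
Property & Statement, for all $h$ or $k$ & Triple\\
\midrule
safe construction & $T_Sh\le h\Rightarrow T_Z\phi_*h\le\phi_*h$ & $(T_S,T_Z,\text{graph of }\phi)$\\
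safe verification & $T_S\phi^*k\le\phi^*k\Rightarrow T_Zk\le k$ & $(T^\flat,T_Z,\text{equality})$\\
safe pullback & $T_Zk\le k\Rightarrow T_S\phi^*k\le\phi^*k$ & $(T_Z,T_S,\text{converse graph of }\phi)$\\
\bottomrule
\end{tabular}
\end{center}
Here $T^\flat k(y)=\sup_{\phi(x)=y}T_S(\phi^*k)(x)$, so that $T^\flat k\le k$ is equivalent to $T_S\phi^*k\le\phi^*k$.

\subsection{Presentation of closure operators}

Let $V=[0,L]$, and let $\Wt X$ be the set of finitely supported functions $q:X\to[0,\infty)$.
We write $\ip qh=\sum_xq(x)h(x)$ with $0\cdot\infty=0$, and $\norm\cdot$ for the $\ell^1$ norm.
A \emph{polytope} is the convex hull of a nonempty finite set.

\begin{definition}[Presentation]
A \emph{presentation} of $T:V^X\to V^X$ consists of a set $C(x)$ of \emph{choices} for each $x$, and a polytope $B(x,a)\subseteq\R\times\Wt X$ of \emph{responses} for each $a\in C(x)$, such that
\[
Th(x)=0\vee\sup_{a\in C(x)}\ \min_{(r,q)\in B(x,a)}\big(r+\ip qh\big).
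\]
A \emph{response rule} $\sigma$ selects a response $\sigma(x,a)\in B(x,a)$ for every $x$ and $a\in C(x)$.
\end{definition}

\begin{example}[Standard presentation]
\label{ex:presentation}
In Example~\ref{ex:standard} with $\oplus=+$, the choices are the actions, and the responses are the pairs $(c_x,\gamma\pi)$ with $\pi\in\Gamma_S(x,a)$.
With $\oplus=\max$, the responses are the pairs $(0,\gamma\pi)$, and there is one extra choice whose only response is $(c_x,0)$.
A response rule therefore picks a coupling for each tuple and action.
\end{example}

Presentations are available well beyond this example.
Call an operator \emph{continuous} if it is monotone and preserves suprema of directed families.
This holds for operators built from addition, maximum, scaling, sums or suprema over actions, expectations, and optimal couplings, and for their logical counterparts.

\begin{proposition}
\label{prop:presentation}
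\textup{(i)} Every continuous operator on $[0,L]^X$ has a presentation.

\textup{(ii)} Every continuous operator $T$ on $\{0,1\}^X$ extends to a presented operator $\overline T$ on $[0,1]^X$, in such a way that $(T,T',\rho)$ is safe if and only if $(\overline T,\overline{T'},\rho)$ is safe.
\end{proposition}

\subsection{Options}

Fix a presentation of $T$, a response rule $\sigma$, and a relation $\rho\subseteq X\times Y$.
An option makes finitely many choices, adaptively and possibly at random, and then either reports a point of $Y$ or gives up.
Following \citet{sutton}, we record only its \emph{model} $(R,Q)$.
In Example~\ref{ex:presentation}, $R$ is the expected discounted reward and $Q$ is the discounted law of the report.

\begin{definition}[Option model]
\label{def:option}
The sets $\M_\sigma(x)\subseteq\R\times\Wt Y$, for $x\in X$, form the smallest family of convex sets closed under the following rules:
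\begin{itemize}
\item \emph{Give up:} $(0,0)\in\M_\sigma(x)$.
\item \emph{Stop:} if $x\rel y$, then $(0,\delta_y)\in\M_\sigma(x)$.
\item \emph{Step:} if $\sigma(x,a)=(r,q)$ and $(R_{x'},Q_{x'})\in\M_\sigma(x')$ for each $x'\in\supp q$, then
\[
\Big(r+\sum_{x'}q(x')R_{x'},\ \sum_{x'}q(x')Q_{x'}\Big)\in\M_\sigma(x).
\]
\end{itemize}
\end{definition}

\subsection{Behavioral structure transfer}

We start from an order-theoretic criterion that holds for every complete lattice $V$.

\begin{lemma}
\label{lem:criterion}
The triple $(T,T',\rho)$ is safe if and only if $\rho^*T'\le\widehat T\rho^*$.
\end{lemma}

This recovers both transfer theorems of \citet{zlb}.
We always have $T\le\widehat T$, because $Tg\le T\widehat Tg\le\widehat Tg$.
A homomorphism satisfies $\phi^*T_Z\le T_S\phi^*$, and a surjective one therefore also satisfies $T_Z\le T^\flat$.
Those theorems use a single application of $T$ where the whole envelope is available.
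Our main theorem determines what the envelope adds.

\begin{theorem}[Exact transfer]
\label{thm:exact}
Let $T$ and $T'$ be operators on $[0,L]^X$ and $[0,L]^Y$ with presentations $(C,B)$ and $(C',B')$, and let $\rho\subseteq X\times Y$ be any relation.
For every $y\in Y$,
\begin{equation}
\label{eq:exact}
\Delta(y)=0\vee\sup_{x,\,b,\,\sigma,\,\ell}\ \ \inf_{\substack{(R,Q)\in\M_\sigma(x)\\ (r,q)\in B'(y,b)}}\Big(r-R+\ell\,\norm{(q-Q)^+}\Big).
\end{equation}
The supremum is over points $x\rel y$, choices $b\in C'(y)$, response rules $\sigma$ for $T$, and finite $\ell\in(0,L]$.
If $L<\infty$, it suffices to take $\ell=L$.
\end{theorem}

The right-hand side describes an imitation task.
An adversary names a starting point, a choice to be imitated, and a response rule.
We answer with an option and a response to that choice, and pay for the reward and the terminal mass that the option fails to deliver.
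Since \eqref{eq:exact} is an equality for each individual encoder, no smaller slack is valid for all structures.
By Proposition~\ref{prop:presentation}, the theorem covers every functor, every arity, and every continuous quantitative or logical lifting.

For unbounded values, the two kinds of shortfall separate.
Say that $(R,Q)$ \emph{$\eta$-realizes} $b\in C'(y)$ if some $(r,q)\in B'(y,b)$ satisfies $R\ge r-\eta$ and $\norm{(q-Q)^+}\le\eta$.

\begin{corollary}[Realization]
\label{cor:realization}
Let $L=\infty$.
The triple $(T,T',\rho)$ is safe if and only if the following holds for all $x\rel y$ and all $\sigma$ such that $R$ is bounded above on $\M_\sigma(x)$: for every $b\in C'(y)$ and $\eta>0$, some element of $\M_\sigma(x)$ $\eta$-realizes $b$.
\end{corollary}

The boundedness condition is automatic in Example~\ref{ex:presentation} when $\gamma<1$, since induction gives $R\le\sup c/(1-\gamma)$.
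The three transfer properties now read as follows.

\paragraph{Safe construction}
It holds exactly when every abstract choice can be realized by concrete options, from every point of the fiber and against every response rule.

\paragraph{Safe verification}
The operator $T^\flat$ is presented by the choices $(x,a)$ with $\phi(x)=y$ and $a\in C(x)$, and the responses $(r,\phi_\#q)$ with $(r,q)\in B(x,a)$.
Hence safe verification holds exactly when every abstract choice can be realized by options that may also move freely within a fiber before each step.

\paragraph{Safe pullback}
It holds exactly when every concrete choice can be realized by abstract options that, on stopping, may report any point of the current fiber.

\section{State Abstraction in Reinforcement Learning}
\label{sec:rl}

We apply the theorem to the standard liftings of Example~\ref{ex:standard}.
Throughout this section, $A$ is finite, $\gamma<1$, and $\phi$ preserves observations.
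Unless stated otherwise, $V=[0,\infty]$ and both systems use the same lifting.
We call $\phi$ \emph{safe at arity $n$} if safe construction holds for $n$-ary bundles.

\subsection{Value functions and one-step error}

Suppose that $L<\infty$ and that $\phi_\#\tr_S(s,a)$ is always within $\varepsilon$ of $\tr_Z(\phi(s),a)$ in total variation.
For $\pi\in\Gamma_S(x,a)$, resample each coordinate of $\phi_\#\pi$ independently through a maximal coupling.
This gives a member of $\Gamma_Z(\phi(x),a)$ within $n\varepsilon$ of $\phi_\#\pi$.
One-step options in \eqref{eq:exact} thus give $\Delta\le\gamma Ln\varepsilon$, the estimate behind the usual simulation lemma.
Longer options can remove the error altogether.

\begin{example}[Corridor]
Let $S=\{0,\dots,N\}$ with $N\ge2$ and one action.
State $i>0$ moves to $i-1$ with reward $0$, and state $0$ is absorbing with reward $1$.
The observation is the reward, $n=1$, and $\oplus=+$.
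The values $v_S(i)=\gamma^i/(1-\gamma)$ are distinct, so no homomorphism merges two states.

Let $\phi$ send $0$ to an absorbing state $g$, and all other states to a state $u$ that moves to $g$ with probability $p$ and otherwise stays.
From $i>0$, consider the option that stops at once with probability $\gamma(1-p)$ and otherwise walks to $0$ and stops. It has
\[
Q=\gamma(1-p)\,\delta_u+\big(1-\gamma(1-p)\big)\gamma^i\,\delta_g .
\]
This dominates $\gamma\tr_Z(u)$ for every $i$ when $p\le p_N:=\gamma^{N-1}(1-\gamma)/(1-\gamma^N)$.
At state $0$, a single step matches the abstract step.
So $\phi$ is safe for $p=p_N$, and substitution shows that $\phi_*v_S$ is then exactly the abstract value function.
The defect is zero, although the one-step error is $\max(p,1-p)\ge1/2$.
\end{example}

\subsection{From options to homomorphisms}

At arity $n$, one option must steer $n$ copies of the system with shared actions and a shared stopping time.
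As $n$ grows, the law of large numbers removes the benefit of feedback.
To include coarser time scales, we let the abstract system have its own discount $\gamma'\in(0,1]$.

\begin{theorem}[Safety at every arity]
\label{thm:arity}
Fix any bounded $c:O^n\to[0,\infty)$ for each $n\ge1$, and let $\oplus=\max$.
\begin{enumerate}
\item[\textup{(i)}] For the independent lifting, $\phi$ is safe at every arity if and only if each $a\in A$ has a word $w\in A^*$ with $\gamma^{|w|}\ge\gamma'$ and
\begin{equation}
\label{eq:word}
\tr_Z(\phi(s),a)=P_w(s)\quad\text{for all }s\in S.
\end{equation}
\item[\textup{(ii)}] For the coupling lifting, $\phi$ is safe at every arity if and only if each $a\in A$ has weights $m_w\ge0$ with $\sum_{w\in A^*}m_w\le1$ and
\begin{equation}
\label{eq:mixture}
\gamma'\,\tr_Z(\phi(s),a)=\sum_{w\in A^*}m_w\gamma^{|w|}P_w(s)\quad\text{for all }s\in S.
\end{equation}
\end{enumerate}
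For $\oplus=+$, the same conditions are necessary, and they are sufficient whenever the empty word is not used.
\end{theorem}

The word and the weights do not depend on the state.
The admissible abstract actions are therefore open-loop macro-actions, such as frame skipping.
When $\gamma'=\gamma$, the word in (i) has length at most one, which gives a converse to safe construction.

\begin{corollary}
\label{cor:converse}
Let $\gamma'=\gamma$, and suppose that each action $a$ has a state $s$ with $\tr_Z(\phi(s),a)\ne\delta_{\phi(s)}$.
For the independent lifting with either combinator, $\phi$ is safe at every arity if and only if some map $g:A\to A$ satisfies $\tr_Z(\phi(s),a)=\phi_\#\tr_S(s,g(a))$ for all $s$ and $a$.
For hidden Markov models, this says that $\phi$ is a homomorphism.
\end{corollary}

The converse needs unbounded arity.

\begin{proposition}
\label{prop:hierarchy}
Let $\gamma'=\gamma$, and use the independent lifting with $\oplus=\max$.
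For every $n$, there is an encoder between two-state hidden Markov models that is safe at arities $1,\dots,n$ but not at every arity.
\end{proposition}

\subsection{Deciding transfer for bisimulation metrics}

The independent lifting has a single response rule, while the coupling lifting has many.
This difference changes the complexity of transfer.

\begin{theorem}[Complexity of safe construction]
\label{thm:complexity}
Fix an arity $n$ and a rational discount $\gamma'=\gamma\in(0,1)$, and consider explicitly given finite systems with rational data.
Deciding whether $\phi$ is safe at arity $n$ is in $\mathrm{P}$ for the independent lifting and in $\mathrm{coNP}$ for the coupling lifting.
For the coupling lifting with $n=2$, it is $\mathrm{coNP}$-complete, even when $c=0$, $\phi$ is the identity, and the two systems differ at one state-action pair.
\end{theorem}

Homomorphisms can be recognized in polynomial time.
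Unless $\mathrm{P}=\mathrm{NP}$, no relaxation that keeps this property can characterize safe construction for the lifting behind bisimulation metrics.

\section{Conclusion}

\paragraph{Summary}
We have replaced the homomorphism hypothesis of safe construction and safe verification with necessary and sufficient conditions, and computed the exact slack when these conditions fail.
The structure-preserving encoders are those whose abstract steps are realized by options.
For the standard liftings, safety at every arity reduces these options to open-loop macro-actions.

\paragraph{Scope, limitations, and future work}
As in the theorems that we strengthen, distributions have finite support, and transfer concerns all post-fixed bundles, including binary ones that are not pseudometrics.
For general lattices or discontinuous liftings, we obtain only the criterion of Lemma~\ref{lem:criterion}.
Theorem~\ref{thm:arity} assumes finitely many actions and $\gamma<1$, and we leave its undiscounted form open.

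\appendix

\section{Preliminaries}

We use the following case of the minimax theorem of \citet{fan}.

\begin{theorem}[Minimax]
\label{thm:minimax}
Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $D$ be a nonempty convex subset of a real vector space.
If $f:K\times D\to\R$ is affine in each argument and continuous in the first, then $\sup_K\inf_Df=\inf_D\sup_Kf$.
\end{theorem}

The minimum of $r+\ip qh$ over a polytope is attained at one of its finitely many vertices, even if $h$ takes the value $\infty$.
Finite minima commute with increasing limits.
Hence every presented operator is monotone and satisfies
\begin{equation}
\label{eq:truncate}
Th=\sup_{\ell\in(0,L],\ \ell<\infty}T(h\wedge\ell).
\end{equation}

\section{Presentations and Envelopes}

\begin{proof}[Proof of Proposition~\ref{prop:presentation}]
(i) For a polytope $B\subseteq\R\times\Wt X$, let $f_B(h)=\min_{(r,q)\in B}(r+\ip qh)$.
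Let $C(x)$ consist of all polytopes $B$ with $f_B(h')\le Th'(x)$ for every $h'$, each serving as its own set of responses.
Given $h$ and $0<u<Th(x)$, it suffices to find $B\in C(x)$ with $f_B(h)=u$.

The finitely supported $g$ with $g<h$ on $\supp g$ form a directed family with supremum $h$.
By continuity, one of them has $Tg(x)\ge u$.
Choose $\eta>0$ with $g+\eta\le h$ on $\supp g$, and put
\[
f(h')=\min\Big(u,\ \min_{x'\in\supp g}\frac u\eta\big(h'(x')-g(x')\big)\Big).
\]
Then $f=f_B$ for a polytope $B$, and $f(h)=u$.
If $h'\ge g$, then $f(h')\le u\le Th'(x)$.
Otherwise $f(h')<0\le Th'(x)$.
Thus $B\in C(x)$.

(ii) Let the choices at $x$ be the finite sets $U\subseteq X$ with $T(\mathbf 1_U)(x)=1$.
The responses to $U\ne\emptyset$ are the pairs $(0,q)$ with $q\in\Prob U$, and the only response to $\emptyset$ is $(1,0)$.
Let $\overline T$ be the resulting operator on $[0,1]^X$.
For $\theta\in[0,1)$, write $h_\theta=\mathbf 1[h>\theta]$.
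We have $\overline Th(x)>\theta$ exactly when some choice at $x$ is contained in $\{h>\theta\}$.
By continuity, this gives $(\overline Th)_\theta=T(h_\theta)$.
In particular, $\overline T$ extends $T$, so safety of the extended triple implies safety of the original one.

Conversely, let the original triple be safe, let $\overline Th\le h$, and put $k=\rho_*h$.
Each $h_\theta$ is a $T$-structure, and $k_\theta\le\rho_*(h_\theta)$.
If $\overline{T'}k(y)>\theta$, then
\[
1=T'(k_\theta)(y)\le T'\rho_*(h_\theta)(y)\le\rho_*(h_\theta)(y).
\]
So $h(x)>\theta$ for all $x\rel y$, and $k(y)\ge\theta$.
Since $\theta$ is arbitrary, $\overline{T'}k\le k$.
\end{proof}

The next lemma expresses the envelope through options.

\begin{lemma}
\label{lem:envelope}
For a presented operator $T$, every $k\in V^Y$, and every $x\in X$,
\[
\widehat T(\rho^*k)(x)=\min_\sigma e_\sigma(x),
\qquad\text{where}\quad
e_\sigma(x)=\sup_{(R,Q)\in\M_\sigma(x)}\big(R+\ip Qk\big).
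\]
\end{lemma}

\begin{proof}
Fix $\sigma$.
The first two rules of Definition~\ref{def:option} give $e_\sigma\ge\rho^*k\ge0$.
In the step rule, the finitely many continuations can be chosen independently.
Hence $r+\ip q{e_\sigma}\le e_\sigma(x)$ whenever $(r,q)=\sigma(x,a)$.
It follows that $T(e_\sigma\wedge L)\le e_\sigma$.
As $T$ takes values in $[0,L]$, the bundle $e_\sigma\wedge L$ is a $T$-structure above $\rho^*k$.
Therefore $\widehat T\rho^*k\le e_\sigma$.

Now let $h=\widehat T\rho^*k$, and let $\sigma(x,a)$ minimize $r+\ip qh$ over $B(x,a)$.
We show by induction that $R+\ip Qk\le h(x)$ on $\M_\sigma(x)$.
Giving up and stopping satisfy this bound because $h\ge\rho^*k\ge0$, and convex combinations preserve it.
For a step, the induction hypothesis gives $R+\ip Qk\le r+\ip qh\le Th(x)\le h(x)$.
Thus $e_\sigma\le h$ for this $\sigma$.
\end{proof}

\section{Proofs}

\subsection{Exact transfer}

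\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Suppose that the triple is safe.
Given $k$, let $h=\widehat T\rho^*k$.
By \eqref{eq:adjunction}, $k\le\rho_*h$, so $T'k\le T'\rho_*h\le\rho_*h$, and hence $\rho^*T'k\le h$.
Conversely, let $h$ be a $T$-structure and $k=\rho_*h$.
Then $\rho^*k\le h$, so $\rho^*T'k\le\widehat T\rho^*k\le h$.
By \eqref{eq:adjunction}, $T'k\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $y$ and $\varepsilon\in[0,\infty)$.
We show that the following statements are equivalent:
\begin{enumerate}
\item[(a)] $T'(\rho_*h)(y)\le\rho_*h(y)+\varepsilon$ for every $T$-structure $h$.
\item[(b)] $T'k(y)\le\widehat T(\rho^*k)(x)+\varepsilon$ for every $x\rel y$ and $k\in V^Y$.
\item[(c)] Statement (b) holds for all bounded $k$.
\item[(d)] For all $x,b,\sigma,\ell$, the infimum in \eqref{eq:exact} is at most $\varepsilon$.
\end{enumerate}

Assume (a), and let $h=\widehat T\rho^*k$.
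Since $k\le\rho_*h$, for $x\rel y$ we have
\[
T'k(y)\le T'(\rho_*h)(y)\le\rho_*h(y)+\varepsilon\le h(x)+\varepsilon,
\]
which is (b).
Assume (b), let $h$ be a $T$-structure, and put $k=\rho_*h$.
Then $\widehat T\rho^*k\le h$, so $T'k(y)\le h(x)+\varepsilon$ for all $x\rel y$.
Taking the infimum over $x$ gives (a).
If there is no such $x$, then $k(y)=L$ and (a) is immediate.

Statement (b) implies (c).
For the converse, apply (c) to $k\wedge\ell$, and use monotonicity of $\widehat T\rho^*$ together with \eqref{eq:truncate} for $T'$.

By Lemma~\ref{lem:envelope} and the presentation of $T'$, statement (c) says that for all $x,b,\sigma,\ell$,
\[
\sup_{k\in[0,\ell]^Y}\ \inf_{\substack{(R,Q)\in\M_\sigma(x)\\ (r,q)\in B'(y,b)}}\big(r-R+\ip{q-Q}k\big)\le\varepsilon .
\]
The cube $[0,\ell]^Y$ is compact in the product topology, and $\M_\sigma(x)\times B'(y,b)$ is nonempty and convex.
The objective is affine in each of these two arguments.
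It is continuous in $k$ because $q-Q$ has finite support.
Theorem~\ref{thm:minimax} exchanges the supremum and the infimum, and $\sup_k\ip{q-Q}k=\ell\norm{(q-Q)^+}$.
So (c) is equivalent to (d).

Taking the infimum over admissible $\varepsilon$ proves \eqref{eq:exact}.
The last assertion holds because the expression is nondecreasing in $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:realization}]
Fix $x\rel y$, $b$, and $\sigma$.
If $R$ is unbounded above on $\M_\sigma(x)$, the infimum in \eqref{eq:exact} is $-\infty$, since $\norm{(q-Q)^+}\le\norm q$.
Otherwise, there is a finite $J\ge0$ with $r-R\ge-J$ throughout $\M_\sigma(x)\times B'(y,b)$.

If $b$ is $\eta$-realized for every $\eta>0$, the infimum is at most $(1+\ell)\eta$ for every $\eta$, and hence at most $0$.
Conversely, suppose that it is at most $0$ for every $\ell$.
Given $\eta>0$, take $\ell=(J+\eta)/\eta$ and a pair with $r-R+\ell\norm{(q-Q)^+}\le\eta$.
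Then $R\ge r-\eta$ and $\norm{(q-Q)^+}\le(J+\eta)/\ell=\eta$.
\end{proof}

\subsection{Safety at every arity}

We first compare an adaptive option with the macro-actions that it may execute.

\begin{lemma}
\label{lem:words}
In Example~\ref{ex:presentation}, let $\rho$ be the graph of $\phi$, and let $\sigma$ always select the product coupling.
Put $\mu^x_w=\bigotimes_iP_w(x_i)$.
Every $(R,Q)\in\M_\sigma(x)$ has a finite decomposition
\[
Q=\sum_w\gamma^{|w|}Q_w,
\qquad 0\le Q_w\le\mu^x_w,
\qquad \sum_w\norm{Q_w}\le1 .
\]
\end{lemma}

\begin{proof}
We use induction on Definition~\ref{def:option}.
Convex combinations preserve the property.
Giving up, and the extra choice for $\oplus=\max$, give $Q=0$.
Stopping gives $Q=\mu^x_{\mathrm{empty}}$.
For a step with action $a$ and product distribution $\pi$, set $Q_{aw}=\sum_{x'}\pi(x')Q_{x',w}$, where the $Q_{x',w}$ decompose the continuations, and set all other terms to zero.
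Then $Q_{aw}\le\sum_{x'}\pi(x')\mu^{x'}_w=\mu^x_{aw}$, and the total mass is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arity}]
\emph{Necessity: common setup.}
This part applies to either combinator.
Fix $a\in A$, a nonempty finite $S_0\subseteq S$, an integer $j\ge1$, and $\eta>0$.
Let $x$ be a tuple of arity $j|S_0|$ containing each $s\in S_0$ exactly $j$ times.
Apply Corollary~\ref{cor:realization} to the product response rule, which is available for both liftings.
We obtain an option model $(R,Q)$ and a distribution $\pi\in\Gamma_Z(\phi(x),a)$ with
\begin{equation}
\label{eq:cover}
\norm{(\gamma'\pi-Q)^+}\le\eta .
\end{equation}
Decompose $Q$ by Lemma~\ref{lem:words}.
For $s\in S_0$ and an abstract tuple $y$, let $\nu_s(y)=j^{-1}\sum_{i:x_i=s}\delta_{y_i}$.
Under $\mu^x_w$, this is the empirical distribution of $j$ independent samples from $P_w(s)$.
The variance of each coordinate and the Cauchy--Schwarz inequality give
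\begin{equation}
\label{eq:lln}
\int\norm{\nu_s-P_w(s)}\,d\mu^x_w\le\sqrt{|\supp P_w(s)|/j}.
\end{equation}

\emph{Necessity in (i).}
Let $H\ge0$ be the largest integer with $\gamma^H\ge\gamma'$.
Suppose that every word $w$ of length at most $H$ violates \eqref{eq:word} at some state $s_w$.
There are finitely many such words, so we can take $S_0$ to be the set of these states.
Choose $\theta>0$ with $2\theta<\norm{P_w(s_w)-\tr_Z(\phi(s_w),a)}$ for all of them, and let
\[
G=\{y:\norm{\nu_s(y)-\tr_Z(\phi(s),a)}\le\theta\text{ for all }s\in S_0\}.
\]
As $j\to\infty$, we have $\pi(G)\to1$ because $\pi$ is a product, and $\mu^x_w(G)\to0$ for $|w|\le H$ by \eqref{eq:lln}.
On the other hand, \eqref{eq:cover} and Lemma~\ref{lem:words} give
\[
\gamma'\pi(G)-\eta\le Q(G)\le\sum_{|w|\le H}\mu^x_w(G)+\gamma^{H+1}.
\]
Letting $j\to\infty$ and $\eta\to0$ gives $\gamma'\le\gamma^{H+1}$, contrary to the choice of $H$.

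\emph{Necessity in (ii).}
Here $\pi$ need not concentrate, so we compare means.
Let $Q'=Q\wedge\gamma'\pi$ and $Q'_w=Q_wQ'/Q$ pointwise, with $0/0=0$.
Then $Q'=\sum_w\gamma^{|w|}Q'_w$, $Q'_w\le\mu^x_w$, and $\norm{\gamma'\pi-Q'}\le\eta$.
Put $m_w=\norm{Q'_w}$, so that $\sum_wm_w\le1$.
The marginals of $\pi$ give $\int\nu_s\,d\pi=\tr_Z(\phi(s),a)$.
Hence, for every $s\in S_0$ and every integer $H\ge0$,
\begin{align*}
\Big\lVert\gamma'\tr_Z(\phi(s),a)-\sum_wm_w\gamma^{|w|}P_w(s)\Big\rVert
&\le\eta+\sum_w\gamma^{|w|}\int\norm{\nu_s-P_w(s)}\,dQ'_w\\
&\le\eta+\sum_{|w|\le H}\sqrt{|\supp P_w(s)|/j}+2\gamma^{H+1}.
\end{align*}
By choosing $H$, then $j$ and $\eta$, we can make this smaller than any $\varepsilon>0$ on all of $S_0$.

The set $K=\{m\in[0,1]^{A^*}:\sum_wm_w\le1\}$ is compact in the product topology.
The map $m\mapsto\sum_wm_w\gamma^{|w|}P_w(s)$ from $K$ to $\ell^1(Z)$ is continuous, because its finite truncation at length $H$ approximates it uniformly within $\gamma^{H+1}$.
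Thus the weights satisfying \eqref{eq:mixture} within $\varepsilon$ on $S_0$ form a nonempty closed subset of $K$.
As $S_0$ and $\varepsilon$ vary, these subsets have the finite intersection property.
Any point in their intersection satisfies \eqref{eq:mixture} for every $s$.

\emph{Sufficiency.}
Fix an arity, a $T_S$-structure $h$, and $k=\phi_*h$.
Note that $h(x)\ge c_x$.
We claim that for every $x$ and $w$ there is a coupling $\pi^x_w$ of the distributions $P_w(x_i)$, equal to their product for the independent lifting, such that
\[
h(x)\ge\gamma^{|w|}\ip{\pi^x_w}k,
\qquad\text{and}\qquad
h(x)\ge c_x\oplus\gamma^{|w|}\ip{\pi^x_w}k\quad\text{if $w$ is nonempty}.
\]
For the empty word, take $\delta_{\phi(x)}$.
For a word $aw$, let $\pi\in\Gamma_S(x,a)$ minimize $\ip\pi h$, and take $\pi^x_{aw}=\sum_{x'}\pi(x')\pi^{x'}_w$.
This has the required marginals and is a product in the independent case.
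Both inequalities follow from $h(x)\ge c_x\oplus\gamma\ip\pi h$ and the induction hypothesis.

Now fix $x$ and $a$.
Under \eqref{eq:word}, let $\pi'=\pi^x_w$.
Under \eqref{eq:mixture}, let $\pi'=\sum_wm_w\gamma^{|w|}\pi^x_w/\gamma'$.
In both cases the marginals of $\pi'$ are the finitely supported distributions $\tr_Z(\phi(x_i),a)$, and $\pi'\in\Gamma_Z(\phi(x),a)$.
Using $\gamma'\le\gamma^{|w|}$ or $\sum_wm_w\le1$, respectively, the claim gives $\gamma'\ip{\pi'}k\le h(x)$.
If $\oplus=+$ and the empty word is not used, it gives $\gamma'\ip{\pi'}k\le h(x)-c_x$.
Since $\phi$ preserves observations, $T_Zk(\phi(x))\le h(x)$ in either case.
By \eqref{eq:adjunction}, $T_Zk\le k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
The inequality $\gamma^{|w|}\ge\gamma$ forces $|w|\le1$, and the assumption excludes the empty word.
So the condition of Theorem~\ref{thm:arity}(i) says that each $a$ is matched by a letter $g(a)$.
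This condition is necessary and sufficient for either combinator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hierarchy}]
Let $S=Z=\{0,1\}$ with the same observations, and let $\phi$ be the identity.
State $1$ is absorbing in both systems.
State $0$ moves to $1$ with probability $1/2$ in $S$ and with probability $p=(1-\gamma)2^{-n}$ in $Z$.

From a tuple $x$ of arity at most $n$, stop at once with probability $\gamma$, and otherwise take one step and stop.
This option has $Q(x)\ge\gamma$ and $Q(y)\ge(1-\gamma)\gamma2^{-n}=\gamma p$ for every $y\ge x$.
The abstract response $(0,q)$ is supported on tuples $y\ge x$, with $q(x)\le\gamma$ and $q(y)\le\gamma p$ for $y\ne x$.
Thus $Q\ge q$.
The extra abstract choice is realized by the extra concrete choice, so Corollary~\ref{cor:realization} gives safety at these arities.
Since $0<p<1/2$, no word of length at most one satisfies \eqref{eq:word}.
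By Theorem~\ref{thm:arity}(i), safety fails at some arity.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Upper bounds.}
Since $\gamma<1$, all large constants are $T_S$-structures, so bounded bundles have bounded envelopes.
By the equivalence of (a) and (c) in the proof of Theorem~\ref{thm:exact}, safety fails exactly when there are a tuple $x$, a choice $b\in C'(\phi(x))$, a response rule $\sigma$, and finite bundles $h,k\ge0$ with
\[
\phi^*k\le h,
\qquad
r+\ip qh\le h(x')\ \text{ whenever }(r,q)=\sigma(x',a),
\qquad
h(x)<\min_{(r,q)\in B'(\phi(x),b)}\big(r+\ip qk\big).
\]
We may take $\sigma$ to select vertices of the coupling polytopes, and for fixed $n$ these have polynomial bit length.
Given $x$, $b$, and $\sigma$, replace the last minimum with its dual linear program.
The conditions become a linear system of polynomial size with one strict inequality, whose feasibility is decidable in polynomial time.
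Guessing $x$, $b$, and $\sigma$ proves membership in coNP.
For the independent lifting, $\sigma$ is unique, and we can enumerate $x$ and $b$.

\emph{Construction for hardness.}
Let $(U,E)$ be a simple graph with $N$ vertices, none isolated, and let $1\le K\le N$ be an integer.
Deciding whether the graph has an independent set of size greater than $K$ is NP-complete \citep{karp}.
Put
\[
\theta=\frac{\gamma^2}{2(K+|E|)},
\qquad
p=\frac{\theta(1-\gamma)}{\gamma(1-N\theta)}.
\]
Since $N\le2|E|$, we have $N\theta<\gamma$, and hence $0<Np<1$.
Moreover, $\theta=\gamma p/(1-\gamma+\gamma Np)$.

The states are the vertices, the edges, and five further states $s,m,s',m',\bot$.
All have the same observation, and $c=0$.
The actions are $a_v$ for $v\in U$, together with $b$ and $\star$.
Let $\tau=(1-Np)\delta_s+p\sum_{v\in U}\delta_v$.
The concrete transitions are as follows:
\begin{center}
\begin{tabular}{llll}
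\toprule
State & Action $a_v$ & Action $b$ & Action $\star$\\
\midrule
$s$ & $(K\delta_m+\sum_{e\in E}\delta_e)/(K+|E|)$ & $\tau$ & stay\\
$m$ & $\delta_v$ & stay & stay\\
edge $\{u,u'\}$ & $(\delta_u+\delta_{u'})/2$ & stay & stay\\
$s'$ & $\delta_{m'}$ & $\delta_\bot$ & stay\\
$m'$ & $(\delta_{s'}+\delta_\bot)/2$ & stay & stay\\
vertex or $\bot$ & $\delta_\bot$ & stay & stay\\
\bottomrule
\end{tabular}
\end{center}
The abstract system is the same, except that $\star$ sends $s$ to $\tau$.
The encoder is the identity.

A structure must satisfy one inequality for each pair and action, and only the inequalities for $\star$ at pairs containing $s$ have changed.
If such a pair does not contain $s'$, the new inequality is the concrete inequality for $b$.
The remaining pairs are $(s,s')$ and $(s',s)$, and structures are closed under transposition.
So the encoder is safe exactly when every concrete structure satisfies $h(s,s')\ge\gamma(1-Np)h(s,s')+\gamma p\sum_vh(v,s')$, or equivalently
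\begin{equation}
\label{eq:test}
h(s,s')\ge\theta\sum_{v\in U}h(v,s').
\end{equation}

\emph{If every independent set has size at most $K$.}
Let $h$ be a concrete structure, and write $k_v=h(v,s')$.
The actions $a_v$ give $h(m,m')\ge\frac\gamma2\max_vk_v$ and $h(e,m')\ge\frac\gamma2\min_{v\in e}k_v$.
Consequently,
\[
h(s,s')\ge\theta\Big(K\max_vk_v+\sum_{e\in E}\min_{v\in e}k_v\Big).
\]
Every $W\subseteq U$ satisfies $|W|\le K\,\mathbf 1[W\ne\emptyset]+|\{e\in E:e\subseteq W\}|$, because deleting one endpoint of each edge inside $W$ leaves an independent set.
Apply this to $W=\{v:k_v>t\}$ and integrate over $t>0$.
We obtain $\sum_vk_v\le K\max_vk_v+\sum_e\min_{v\in e}k_v$, which proves \eqref{eq:test}.

\emph{If $W$ is independent and $|W|>K$.}
Define $h(v,s')=1$ for $v\in W$, $h(m,m')=\gamma/2$, and $h(s,s')=\theta K$, with $h=0$ elsewhere.
This violates \eqref{eq:test}, so it remains to check that $h$ is a concrete structure.

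The inequalities for $\star$ read $\gamma h\le h$.
Under $b$, no state moves to $s'$, and $(m,m')$ is reached only from itself.
Under $a_v$, no state moves to $s$, and the support of $h$ is reached only from $(s,s')$, $(m,m')$, and the pairs $(e,m')$.
At $(s,s')$, the discounted expectation is $\gamma\cdot\frac K{K+|E|}\cdot\frac\gamma2=\theta K$.
At $(m,m')$, it is at most $\gamma/2$.
At $(e,m')$, couple $s'$ with an endpoint of $e$ outside $W$ and $\bot$ with the other endpoint, which gives $0$.
Thus $h$ is a structure, and the encoder is not safe.
\end{proof}

\section{Discussion}

\subsection{Potential theory}

For one Markov chain without rewards, behavioral structures are excessive functions.
\citet{rost} characterized the distributions reachable by randomized stopping through inequalities on these functions.
With the identity encoder, this case of Corollary~\ref{cor:realization} is a discrete form of his theorem.
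The description of least excessive majorants by optimal play, and its one-player duality theory, go back to \citet{dubins} and \citet{dm}.
Our proof follows their pattern.
Theorem~\ref{thm:exact} adds an encoder, rewards, a minimizing player on each side, and the exact value of the defect.
The minimizing players are needed to reach optimal couplings and general liftings.

\subsection{Realizable abstractions}

The closest notion in RL is that of \citet{cipollone}.
They require the reward and discounted exit probabilities of an abstract action to be approximately dominated by those of an option, and derive value guarantees from this requirement.
Our realization condition has the same shape, although our options may cross several fibers and may stop at once.
We show that, in this form, realization is also necessary for transfer, and that the equivalence extends from value functions to every continuous lifting and arity.

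\subsection{Simulation and abstract interpretation}

The order of quantifiers in \eqref{eq:exact} is that of an alternating simulation \citep{alur} whose steps may be matched by several steps, as in weak probabilistic simulation \citep{segala}.
One-step minimax duality between valuations and distributions was used for game metrics by \citet{dealfaro}.
Lemma~\ref{lem:criterion} is a standard Galois-connection argument in the style of \citet{cousot}.
Proposition~\ref{prop:presentation}(i) adapts the representation of monotone operators by games due to \citet{kolokoltsov}.

\end{document}
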